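\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{On the Sample Complexity of Actor-Critic with Sample Reuse:\\ Lower Bounds in Polynomial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic methods search a parameterized family of policies for a stationary point of the value function. Standard analyses pay for fresh samples at every policy update, whereas implementations store samples and reuse them. One might hope that careful reuse reaches gradient norm $\epsilon$ with about $\epsilon^{-2}$ samples, the cost of estimating a single gradient, up to logarithms in the number $d$ of parameters. We show that this is impossible. For every $d\ge\epsilon^{-2}$, every learning rule needs $\tilde\Omega(\min\{\epsilon^{-2}(d\epsilon^2)^{1/5},\epsilon^{-3}\})$ samples, even with unlimited computation and the exact advantage function. Thus the rate $n^{-1/2}$ fails as soon as $d\ge n^{1+\nu}$ for any $\nu>0$, and the $\epsilon^{-3}$ rate of variance reduction is statistically optimal, up to logarithms, already when $d\ge\epsilon^{-7}$. The same bound holds for unconstrained non-convex stochastic programming in which every sampled loss is Lipschitz, smooth and completely known. The proof has two parts. A generic reduction turns any Lipschitz sequence of evaluation requests into a smooth objective, and a fingerprinting argument gives a sequence that no critic can answer from substantially fewer samples than there are requests. The second part also yields a polynomial lower bound for Bayesian adaptive data analysis.
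\end{abstract}

\section{Introduction}\label{sec:intro}
Actor-critic methods alternate between improving a parameterized policy and estimating the quantities that the improvement requires \citep{konda}. Because the value is non-convex in the policy parameters, their efficiency is usually measured by the number of samples needed to make its gradient smaller than $\epsilon$. \citet{kumar} bounded this number by treating the actor as a biased stochastic gradient method whose critic is trained anew at every step. In terms of the unsquared gradient norm, their best guarantee is $O(\epsilon^{-4})$ actor updates, each with its own data. Variance reduction lowers the total number of samples to $O(\epsilon^{-3})$ \citep{fang,xu}.

Estimating one gradient takes only $O(\epsilon^{-2})$ samples, so the excess comes from discarding data as the policy moves. Replay buffers, importance weights and learned models all try to avoid this waste. The question is whether they can. A single batch suffices to evaluate exponentially many policies chosen in advance, but the policies that an actor visits are chosen from the batch itself.

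The number of parameters $d$ is central to this question. On a bounded domain, uniform convergence of gradients gives $\tilde O(d\epsilon^{-2})$ samples \citep{mei}, so reuse works when $d$ is small. At the other extreme, a lower bound that needed exponentially many parameters would be compatible with a rate of $\epsilon^{-2}\mathrm{polylog}(d)$, and would say little about a policy that can be stored. The relevant regime is the one in which $d$ is polynomial in the sample size.

\vspace{3mm}
{\bf \noindent Limits of Sample Reuse} We prove that in this regime reuse cannot attain the single-gradient rate. For all $d\ge\epsilon^{-2}$, every learning rule requires
\begin{equation}\label{eq:main}
n=\tilde\Omega\Big(\min\big\{\epsilon^{-2}(d\epsilon^2)^{1/5},\ \epsilon^{-3}\big\}\Big)
\end{equation}
samples, where $\tilde\Omega$ hides powers of $\log(1/\epsilon)$. Equivalently, for $d\ge n$ the attainable gradient norm is $\tilde\Omega(\min\{n^{-1/2}(d/n)^{1/8},n^{-1/3}\})$. Any polynomial amount of overparameterization therefore has a polynomial statistical cost. Once $d\ge\epsilon^{-7}$, the bound matches variance reduction up to logarithms. The hard decision problems have two actions and known rewards, and all their $Q$ functions are linear in two known features. Table \ref{tab:rates} summarizes the rates.

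\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c}
Reference & Methods covered & Bound & Dimension\\ \hline
\citet{kumar} & actor-critic, fresh data & $O(\epsilon^{-4})$ actor updates & any\\ \hline
\citet{fang} & variance reduction & $O(\epsilon^{-3})$ samples & any\\ \hline
\citet{arjevani} & gradient queries only & $\Omega(\epsilon^{-3})$ queries & polynomial\\ \hline
\citet{foster} & all rules & $\Omega(\epsilon^{-2})$ samples & unrestricted\\ \hline
Corollaries \ref{cor:opt}, \ref{cor:rl} & all rules & $\tilde\Omega(d^{1/5}\epsilon^{-8/5})$ samples & $\epsilon^{-2}\le d\le\epsilon^{-7}$\\ \hline
Corollaries \ref{cor:opt}, \ref{cor:rl} & all rules & $\tilde\Omega(\epsilon^{-3})$ samples & $d\ge\epsilon^{-7}$
\end{tabular}
\caption{Cost of reaching gradient norm $\epsilon$. Rows two to four concern stochastic programming. The last two rows hold both for stochastic programming and for policy search.}\label{tab:rates}
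\end{table}

Relative to existing lower bounds, the difference lies in what is counted. \citet{arjevani} count stochastic gradient queries, as do the black-box bounds for policy optimization of \citet{paczolay}. \citet{chen} allow saved samples to be revisited, but count derivative evaluations. These bounds do not apply to a learner who knows each sampled loss as a function and can evaluate it for free, as an actor can evaluate its own policy at a stored state. For such a learner, \citet{foster} showed that $\tilde\Theta(\epsilon^{-2})$ samples are necessary and sufficient with convex losses, and \citet{arora} noted that no better lower bound was known without convexity. Our losses are moreover almost surely smooth and Lipschitz, a case that \citet{arjevani} left open even for gradient queries.

Our argument builds on fingerprinting \citep{bun,dwork} and its use against data reuse \citep{hardt,steinke}, and on the linearity of posterior means under conjugate priors \citep{diaconis}. The interactive attacks of \citet{hardt} and \citet{steinke} use an analyst who knows secrets about the distribution. An objective function is public, so it corresponds instead to the Bayesian model of \citet{elder}. In that model the lower bound of \citet{elder} covers a restricted class of estimators, and that of \citet{nissim} covers computationally bounded ones. An objective is also continuous, and it lets the learner inspect all future requests before answering the first. Our construction addresses each of these points. The reduction confines the parameter to a trench, an idea that goes back to \citet{vavasis}. It keeps the dimension small with a random embedding, in the spirit of \citet{baraniuk}. The way we tolerate wrong answers is borrowed from interactive coding \citep{schulman}.

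Section \ref{sec:rl} states the problem. Section \ref{sec:eval} abstracts the interaction of actor and critic into a sequence of evaluation requests. Section \ref{sec:generic} reduces any such sequence to the search for a stationary point, and Section \ref{sec:critic} constructs a hard sequence. Section \ref{sec:rates} combines the two, and Section \ref{sec:disc} discusses what remains open.

\section{Reinforcement Learning}\label{sec:rl}
Consider a Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, an unknown transition kernel, initial state $s_0$ and discount factor $\gamma\in[1/2,1)$. The agent is given a family of policies $\pi_\theta$, indexed by a closed convex set $\Theta\subset\R^d$. It seeks a stationary point of
\[
J(\theta)=\E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big].
\]
We write $Q_\pi$ and $V_\pi$ for the action-value and value functions, and call $Q_\pi-V_\pi$ the advantage. We use the regularity conditions of \citet{kumar}, with unit constants.

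\begin{assumption}\label{as:reg}
Rewards lie in $[0,1]$. For every state and action, the score $\nabla\log\pi_\theta(a\mid s)$ has norm at most $1$ and is $1$-Lipschitz on $\Theta$.
\end{assumption}

A \emph{learning rule} knows the rewards and the policy family. It draws $n$ transitions, along trajectories or from state-action pairs of its choice, and outputs $\hat\theta\in\Theta$. It may be randomized, and its memory and computation are unlimited.

When only one decision matters, policy search is an instance of stochastic programming. There one seeks a stationary point of $F(\theta)=\E_{Z\sim P}f(\theta;Z)$, and a rule is any randomized map from $n$ independent draws of $Z$ to $\R^d$. The loss $f$ is known and $P$ is not.

\begin{assumption}\label{as:loss}
For every $Z$, both $f(\cdot\,;Z)$ and its gradient are $1$-Lipschitz on $\R^d$. Moreover, $f(\cdot\,;Z)\ge-1$ and $f(0;Z)\le1$.
\end{assumption}

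Our lower bounds draw $P$ from a prior, and probabilities include this draw. It follows that each rule fails with the stated probability on some fixed $P$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

\section{From Actor-Critic to Adaptive Evaluation}\label{sec:eval}
From the critic's point of view, an actor is a source of requests. It asks for the mean of a bounded vector, such as a gradient sample, and the answer determines the next request. A small change in an early answer may grow geometrically as the actor proceeds. We retain only these features.

\begin{definition}
A \emph{$(T,D,L)$-scheme} consists of measurable maps $q_r(w;z)$, $r=1,\dots,T$, with values in the unit ball of $\R^D$. Here $w=(w_1,\dots,w_T)\in(\R^D)^T$ is a sequence of answers, and for every sample $z$,
\begin{equation}\label{eq:gain}
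\|q_r(w;z)-q_r(w';z)\|\le\max_{r'<r}L^{r-r'}\|w_{r'}-w'_{r'}\|.
\end{equation}
An empty maximum is zero. The \emph{error of round $r$} under $P$ is $\|w_r-\E_{z\sim P}\,q_r(w;z)\|$, and $\Err_P(w)$ is the average of the $T$ squared errors. The scheme is \emph{$(n_0,\kappa)$-hard} if there is a prior on $P$ under which every rule with at most $n_0$ samples outputs a sequence with $\Err_P(w)\ge\kappa$, with probability at least $0.99$.
\end{definition}

Requests of constant accuracy can simulate a very accurate request, provided that the requested statistic is concentrated. Let $X(z)\in[-U,U]^D$ be a statistic, which may depend on earlier answers, and let $\varsigma>0$. A \emph{readout} of $X$ with tolerance $\varsigma$ takes $\ell$ rounds. Put $y_0=0$ and $\Delta_j=2^{-j}U\sqrt D$. In round $j=0,\dots,\ell-1$, the request $q$ and the update after the answer $w$ are
\begin{equation}\label{eq:readout}
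q(z)=\mathrm{proj}\big(\Delta_j^{-1}\,\mathrm{soft}_{2j\varsigma}(X(z)-y_j)\big),\qquad y_{j+1}=y_j+\Delta_jw .
\end{equation}
Here $\mathrm{proj}$ is the projection onto the unit ball, and $\mathrm{soft}_u(v)$ is $v$ minus its projection onto the cube $\mathcal B(u)=[-u,u]^D$. The output is $y_\ell$.

\begin{lemma}\label{lem:readout}
Suppose that $\Delta_\ell\le\varsigma$, and that $\|X-x^*\|_\infty\le\varsigma$ with probability at least $15/16$. If all $\ell$ rounds have error at most $1/4$, then $\|y_\ell-x^*\|_\infty\le2\ell\varsigma$.
\end{lemma}
\begin{proof}
Let $E$ be the event in the hypothesis. We show by induction that on $E$ the distance from $X-y_j$ to $\mathcal B(2j\varsigma)$ is at most $\Delta_j$. This holds for $j=0$. If it holds for $j$, then on $E$ the projection in \eqref{eq:readout} is inactive and $y_j+\Delta_jq\in x^*+\mathcal B((2j+1)\varsigma)$. By convexity the same is true with $\E[q\mid E]$ in place of $q$. Since $\|\E q-\E[q\mid E]\|\le1/8$, the point $y_{j+1}$ is within $\Delta_{j+1}$ of $x^*+\mathcal B((2j+1)\varsigma)$. This gives the induction step, and for $j=\ell-1$ it gives the claim.
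\end{proof}

\section{Sample Complexity of a Generic Scheme}\label{sec:generic}
Our first main result turns any hard scheme into a hard objective. It also multiplies the number of required samples by a factor $M$, at a cost of $\sqrt M$ in the gradient threshold and about $M$ in the dimension.

\begin{theorem}\label{thm:generic}
There are absolute constants $C_0,C,c$ with the following property. Suppose that a $(T,D,L)$-scheme is $(n_0,\kappa)$-hard, where $T\ge C_0$, $L\ge2$ and $0<\kappa\le1$. For an integer $M\ge1$, put
\[
m=\lceil C_0\log(MTDL/\kappa)\rceil,\qquad B=C_0m/\kappa .
\]
Then there are a loss satisfying Assumption \ref{as:loss} in dimension $d\le CMDT^2m$, and a prior, such that every rule with $n\le Mn_0/8$ samples has
\[
\|\nabla F(\hat\theta)\|>c\,B^{-4}\min\{M^{-1/2},T^{-1}\}
\]
with probability at least $0.9$. Moreover, $|f|\le1$ on the cylinder $\Theta=\R\times\{x\in\R^{d-1}:\|x\|\le T\}$, and $F$ attains its minimum in the interior of $\Theta$. Within distance $1$ of the boundary of $\Theta$, the outward derivative of $F$ is at least $c$.
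\end{theorem}
\begin{proof} See Appendix \ref{app:generic}. \end{proof}

The parameter consists of a clock, the answers to $M$ independent copies of the scheme, and a code for these answers. Each sample comes from one copy. As the clock advances, the objective decreases at a small constant rate, and the squared errors of the rounds are added to it one at a time. A large error can stop the clock, but it then produces a gradient in the corresponding answer. After each round the code stretches that answer geometrically. This makes later requests smooth in the parameter despite the growth allowed by \eqref{eq:gain}.

The objective is periodic in the clock, so at the end of a period it must return to its initial level. If the accumulated error is large, this return is downhill and contains no stationary point. Stationarity is therefore possible only when the answers are accurate on average.

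\section{Limits of Sample Reuse by the Critic}\label{sec:critic}
A critic with $\tilde O(T)$ samples can answer any scheme to constant accuracy by using fresh samples in every round. Our second main result shows that this is optimal up to logarithms.

\begin{theorem}\label{thm:critic}
Let $S$ be a sufficiently large integer and $\ell=\lceil10\log_2S\rceil$. There is a scheme with
\[
T=3\ell S,\qquad D=36S^3\ell^{12},\qquad L=S^{80}
\]
that is $(S/(4\ell^4),\,1/(192\ell))$-hard. More precisely, with probability at least $0.99$, a rule with at most $S/(4\ell^4)$ samples has error greater than $1/4$ in at least $S/4$ rounds.
\end{theorem}

The scheme has $S$ stages. In each, the critic must estimate the scales of many positive variables. Under our prior the posterior mean of such a variable always exceeds its sample mean. An accurate stage therefore leaves some observed record with an unusually low score, and this record contains no data for the stages that follow those answers. A fresh record almost never has a low score, so the population is unaffected. It matters that the inequality holds for \emph{all} data, because the critic can inspect every continuation and choose the most favorable one.

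\subsection{The Scheme}
Throughout this section $S$ is large, and $s,u,v$ index stages. Set
\[
k=\ell^4,\quad \sigma=\frac1{100\ell},\quad \tau=\frac1{6Sk},\quad \eta=\frac1{40S},\quad K=\frac k{\tau^2},\quad R=S^6,\quad\Lambda=S^{20}.
\]
Split the $D=SK$ coordinates into groups $G_1,\dots,G_S$ of size $K$, and give group $j$ the threshold $\vartheta_j=1/2+j/(4S)$. Each stage consists of three readouts with $U=2R$, so that $S^{-4}\le\Delta_\ell\le\sigma\tau$. Short vectors are padded with zeros. Answers are projected onto the unit ball before use. Projection only reduces errors, so we assume that all answers lie in that ball.

The \emph{history} $h_s$ consists of the answers up to the end of the first readout of stage $s$. On sequences of answers define
\[
\dd_s(w,w')=\max_{u\le s}\ \Lambda^{2(s-u)+1}\max_{r\text{ in stage }u}\|w_r-w'_r\|,
\]
and use the same formula, restricted to the available rounds, on histories. Let $\mathcal C_s$ be a minimal $1/(3R)$-net of the histories $h_s$ in this metric, and call its elements \emph{cells}. A volume bound gives $|\mathcal C_s|\le(9R\Lambda^{2S})^{TD}$, hence $D\sum_s|\mathcal C_s|\le e^{R/10}$. For $\zeta\in\mathcal C_s$ put
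\[
\chi_\zeta=e^{-3R\min\{\dd_s(h_s,\zeta),1\}}-e^{-3R}.
\]
Call $\zeta$ \emph{near} if $\chi_\zeta>0$, that is, if $\dd_s(h_s,\zeta)<1$. Some cell always has $\chi_\zeta\ge1/3$.

\vspace{2mm}
{\bf \noindent Prior and samples} Let $\Gamma(a)$ denote a Gamma variable with shape $a$ and unit scale. The prior draws independent numbers $\mu_{\zeta,i}\sim1/\Gamma(1/2)$, one for every cell $\zeta$ of every stage and every coordinate $i$. To generate a \emph{record}, draw independent $\tilde g_{\zeta,i}\sim\mu_{\zeta,i}\Gamma(k)/k$. Then, for $s=1,\dots,S$, keep only
\begin{equation}\label{eq:erase}
g_{\zeta,i}=\tilde g_{\zeta,i}\,\mathbf 1\{I_s(\zeta)\le\vartheta_j\},\qquad \zeta\in\mathcal C_s,\ i\in G_j .
\end{equation}
Here $I_s(\zeta)$ is the \emph{level} of the record at the history $\zeta$. It is defined in Algorithm \ref{alg:stage} and depends only on the kept entries of earlier stages. If the indicator equals one, we say that the record \emph{holds} the entry. A sample $z$ consists of $k$ independent records. We write $[\,\cdot\,]_0^1$ for clipping to $[0,1]$.

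\begin{algorithm}[t]
\caption{Stage $s$ of the scheme. The quantities $I,x,\rho,e,o,A^\pm$ are computed for each record.}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Report.} Read out the average of $(A_u^+)_{u<s}$ over the $k$ records, with tolerance $\sigma$. Call the output $(p_{s,u})_{u<s}$.
\State Compute the weights and the level
\[
\omega_{u,s}=\big[2-8\operatorname{median}\{p_{v,u}:u<v\le s\}\big]_0^1,\qquad I_s=\max_{u<s}\omega_{u,s}A_u^- .
\]
\State \textbf{Scale.} Let $x_{s,i}=\log\big(e^{-R}+\sum_{\zeta\in\mathcal C_s}\chi_\zeta\min\{g_{\zeta,i},e^R\}\big)$. Read out $x_s$ for the first record, with tolerance $\sigma$. Call the output $y_s$.
\State \textbf{Score.} Let $\rho_{s,j}=K^{-1}\sum_{i\in G_j}\exp(\min\{x_{s,i}-y_{s,i},2\})$. Read out $\rho_s$ for the first record, with tolerance $\sigma\tau$. Call the output $\hat\rho_s$.
\State Let $e_{s,j}=[(\hat\rho_{s,j}-\rho_{s,j})/\tau]_0^1$ and $o_{s,j}=[(\vartheta_j-I_s)/\eta-1]_0^1$. Compute the alarm and the warning
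\[
A_s^-=\max_j\min\{o_{s,j},e_{s,j}\},\qquad A_s^+=\max\{1-o_{s,1},\ \max_je_{s,j}\}.
\]
\end{algorithmic}
\end{algorithm}

The alarm marks records with a low score. Wrong answers could raise the alarm in much of the population. The reports detect this through the warning, and such a stage then receives weight zero.

\begin{lemma}\label{lem:lip}
For every record, $I_s$ is $\eta$-Lipschitz in $\dd_s$. The requests satisfy \eqref{eq:gain} with $L=\Lambda^4$.
\end{lemma}
\begin{proof}
We show by induction that $A_s^\pm$ and the requests of stage $s$ are $\Lambda$-Lipschitz in $\dd_s$. Since $\dd_u\le\Lambda^{-2}\dd_s$ for $u<s$, the earlier $A_u^\pm$ are $\Lambda^{-1}$-Lipschitz. Since $\sum_j\Delta_j\le S^8$, all partial and final outputs of readouts are $S^8/\Lambda$-Lipschitz. The claim on $I_s$ follows.

With $\hat g=\min\{g,e^R\}$, we have
\[
e^{x_{s,i}}=\Big(e^{-R}-e^{-3R}\sum_\zeta\hat g_{\zeta,i}\Big)+\sum_\zeta e^{-3R\min\{\dd_s(h_s,\zeta),1\}}\hat g_{\zeta,i}.
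\]
The first term is positive and does not depend on the answers. Hence $x_{s,i}$ is $3R$-Lipschitz, and it lies in $[-R,2R]$. It follows that $\rho_{s,j}$, $e_{s,j}$, $o_{s,j}$ and $A_s^\pm$ are $S^8$-Lipschitz. By \eqref{eq:readout} and $\Delta_\ell\ge S^{-4}$, the requests are $S^{14}$-Lipschitz, which completes the induction. Finally, if rounds $r'<r$ belong to stages $u\le s$, then $2(s-u)+2\le4(r-r')$. This gives \eqref{eq:gain}.
\end{proof}

In particular, a record with $I_s\le\vartheta_j-\eta$ holds all near entries of group $j$, and a record with $I_s>\vartheta_j+\eta$ holds none.

\subsection{Behavior of the Population}
Call $\mu$ \emph{regular} if all its entries lie in $[e^{-R/4},e^{R/4}]$. A single entry violates this with probability $O(e^{-R/8})$, so $\mu$ is regular with probability $1-o(1)$.

Call a stage \emph{accurate} if all its rounds have error at most $1/4$. Call stage $s$ \emph{good} if, for every $u\le s$, more than half of the stages $u,\dots,s$ are accurate. Define
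\[
\bar\mu_{s,i}=\sum_{\zeta\in\mathcal C_s}\chi_\zeta\mu_{\zeta,i},\qquad \rho^*_{s,j}=\frac1K\sum_{i\in G_j}e^{-y_{s,i}}\bar\mu_{s,i}.
\]
The next lemma is a deterministic statement about $\mu$ and the answers, so it applies however the answers were chosen.

\begin{lemma}\label{lem:good}
Fix a regular $\mu$ and a sequence of answers. If stage $s$ is good, then
\begin{enumerate}
\item[(i)] $|y_{s,i}-\log\bar\mu_{s,i}|\le1/50$ for all $i$;
\item[(ii)] $\rho^*_{s,j}\le\hat\rho_{s,j}+\tau$ for all $j$;
\item[(iii)] $\omega_{s,s'}=1$ for every good stage $s'>s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fresh record, define $\tilde x,\tilde\rho,\tilde e$ as in Algorithm \ref{alg:stage}, but with the unerased $\tilde g$ in place of $g$. Put $\tilde A_u=\max_j\tilde e_{u,j}$. If $o_{u,j}>0$, the record holds all near entries of the groups $j,\dots,S$. Hence
\begin{equation}\label{eq:sandwich}
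A_u^-\le\tilde A_u\le A_u^+,\qquad\text{and}\qquad A_u^+=\tilde A_u\ \text{ whenever } I_u\le1/2 .
\end{equation}
Call the record \emph{typical} if no $\tilde g_{\zeta,i}$ exceeds $e^R$ and, for all $u,i,j$,
\[
|\tilde x_{u,i}-\log\bar\mu_{u,i}|\le\sigma,\qquad|\tilde\rho_{u,j}-\E\tilde\rho_{u,j}|\le\sigma\tau .
\]
A record is typical with probability at least $1-S^{-2}$. The first condition follows from Markov's inequality and a union bound. For the second, a convex combination of independent copies of $\Gamma(k)/k$ deviates from $1$ by $a\le1$ with probability at most $2e^{-ka^2/4}$, and $\bar\mu_{u,i}\ge e^{-R/4}/3$. For the third, $\tilde\rho_{u,j}$ averages $K$ independent variables in $[0,e^2]$, so Hoeffding's inequality applies. Each of the last two bounds is $O(e^{-c\ell^2})$, and there are polynomially many of them.

Let $a_u=\max_j[(\hat\rho_{u,j}-\E\tilde\rho_{u,j})/\tau]_0^1$, so that $|\tilde A_u-a_u|\le\sigma$ for typical records. By \eqref{eq:sandwich}, $a_u\le\E A_u^++\sigma+S^{-2}$. Hoeffding's inequality over the $k$ records and Lemma \ref{lem:readout} show that $|p_{v,u}-\E A_u^+|\le1/50$ at every accurate stage $v>u$. At a good stage, therefore, each median is within $1/50$ of $\E A_u^+$.

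Now let $s$ be good. If $\omega_{u,s}>0$, the median is below $1/4$. Then $a_u\le0.3$, and typical records have $A_u^-\le1/3$. Typical records thus have $I_s\le1/3$, so that $x_s=\tilde x_s$ and $\rho_s=\tilde\rho_s$. Since stage $s$ is accurate, Lemma \ref{lem:readout} gives (i) and
\begin{equation}\label{eq:score}
|\hat\rho_{s,j}-\E\tilde\rho_{s,j}|\le\tau/50 .
\end{equation}
Hence $a_s\le1/50$, and $\E A_s^+\le1/20$ by \eqref{eq:sandwich}. At a later good stage the median for $s$ is below $1/8$, which proves (iii).

For (ii), let $Y=K^{-1}\sum_{i\in G_j}e^{-y_{s,i}}\sum_\zeta\chi_\zeta\tilde g_{\zeta,i}$. It has mean $\rho^*_{s,j}$ and, by (i), variance at most $2/(kK)$. So some typical record has $Y\ge\rho^*_{s,j}-\sigma\tau$. For typical records neither truncation in $\tilde\rho_{s,j}$ is active, so $\tilde\rho_{s,j}\ge Y$. Thus $\E\tilde\rho_{s,j}\ge\rho^*_{s,j}-2\sigma\tau$, and \eqref{eq:score} gives (ii).
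\end{proof}

\subsection{Proof of Theorem \ref{thm:critic}}
The rule sees at most $S/4$ records. Condition on these records and on the rule's randomness, which fixes the answers. By \eqref{eq:erase}, the entries that a record holds are determined by its observed entries at earlier stages. The likelihood is therefore a product of Gamma densities over the held entries, and the $\mu_{\zeta,i}$ remain independent. An entry that no record holds keeps its prior. If it is held by exactly the records in a set $H$ of size $\nu\ge1$, then
\begin{equation}\label{eq:post}
\mu_{\zeta,i}=b_{\zeta,i}\,\xi_{\zeta,i},\qquad b_{\zeta,i}=\frac1{\nu k}+\frac1\nu\sum_{H}g_{\zeta,i},\qquad\xi_{\zeta,i}\sim\frac{\nu k}{\Gamma(\nu k+1/2)} .
\end{equation}
The variable $\xi_{\zeta,i}$ has mean $1+1/(2\nu k-1)$ and variance at most $2/k$.

Fix a stage $s$. The $S$ intervals $(\vartheta_j-2\eta,\vartheta_j+\eta]$ are disjoint, so we can choose $j$ such that no observed level $I_s$ lies in the $j$th one. Let $H$ be the set of observed records with $I_s\le\vartheta_j-2\eta$. These records hold all near entries of group $j$ and have $o_{s,j}=1$. The other records hold none of these entries. Call the stage \emph{quiet} if no record in $H$ has $A_s^-=1$. This property is determined by the conditioning.

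\vspace{2mm}\noindent{\bf A quiet stage is good and $\mu$ is regular with probability at most $8/k$.} It suffices to bound the probability that conclusions (i) and (ii) of Lemma \ref{lem:good} both hold.

Suppose that $H$ is empty. The law of $1/\Gamma(1/2)$ is the L\'evy law, which is strictly stable. So for $i\in G_j$ the variables $\log\bar\mu_{s,i}$ are independent translates of $-\log\Gamma(1/2)$, whose density is at most $1$. Conclusion (i) then has probability at most $25^{-K}$.

Suppose that $\nu=|H|\ge1$, and put $b_i=\sum_\zeta\chi_\zeta b_{\zeta,i}$. By \eqref{eq:post}, the ratio $\bar\mu_{s,i}/b_i$ has mean in $[1,1.01]$ and variance at most $2/k$. If $b_ie^{-y_{s,i}}\notin[1/3,3]$ for some $i\in G_j$, conclusion (i) forces this ratio to deviate from its mean by at least $1/2$. That has probability at most $8/k$.

Otherwise, $\bar b=K^{-1}\sum_{i\in G_j}b_ie^{-y_{s,i}}$ is at least $1/3$. Since $\nu\le S/4$, the posterior moments satisfy
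\[
\E\rho^*_{s,j}\ge\bar b+\frac1{6\nu k}\ge\bar b+4\tau,\qquad\operatorname{Var}\rho^*_{s,j}\le\frac{18}{kK}.
\]
On the other hand, $b_i$ is at least the average of $e^{x_{s,i}}$ over $H$, because $\sum_\zeta\chi_\zeta/(\nu k)\ge e^{-R}$. So $\bar b$ is at least the average of $\rho_{s,j}$ over $H$. As the stage is quiet, this average exceeds $\hat\rho_{s,j}-\tau$. Conclusion (ii) would give $\rho^*_{s,j}<\bar b+2\tau$. By Chebyshev's inequality, this has probability at most $18/(4kK\tau^2)\le8/k$.

\vspace{2mm}\noindent{\bf If $\mu$ is regular, at most $S/4$ good stages are not quiet.} At such a stage some observed record has $I_s<1$ and $A_s^-=1$. By Lemma \ref{lem:good}(iii), that record has level $1$ at every later good stage. Distinct stages therefore give distinct records.

\vspace{2mm}
By Markov's inequality, with probability $1-o(1)$ there are at most $S/2$ good stages. Every other stage ends an interval of stages of which at least half are inaccurate. Choosing such intervals greedily from the right gives disjoint intervals that cover all stages that are not good. So at least $S/4$ stages are inaccurate, and $\Err_P\ge(S/4)/(16T)=1/(192\ell)$. \qed

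\begin{remark}
The mean of a distribution on the unit ball of $\R^D$ can be estimated to Euclidean error $1/4$ from $2D$ bounded scalar means, each known to a small absolute tolerance \citep{feldman}. Theorem \ref{thm:critic} thus gives a public prior and a deterministic analyst, who knows only the prior, such that no estimator with $n$ samples answers all of the analyst's $\tilde O(n^4)$ statistical queries to that tolerance, except with probability $0.01$. \citet{elder} asked whether a number of samples logarithmic in the number of queries always suffices in this model. When the size of the data domain is unrestricted, the answer is no.
\end{remark}

\section{Sample Complexity of Actor-Critic}\label{sec:rates}
We now apply Theorem \ref{thm:generic} to the scheme of Theorem \ref{thm:critic}. For a sufficiently large absolute constant $C_1$, write
\[
n(\epsilon,d)=\frac{\min\{\epsilon^{-2}(d\epsilon^2)^{1/5},\ \epsilon^{-3}\}}{\log^{C_1}(1/\epsilon)} .
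\]

\begin{corollary}\label{cor:opt}
For every sufficiently small $\epsilon$ and every $d\ge\epsilon^{-2}$, there are a loss on $\R^d$ satisfying Assumption \ref{as:loss} and a prior with the following property. Every rule with at most $n(\epsilon,d)$ samples has $\|\nabla F(\hat\theta)\|>16\epsilon$ with probability at least $0.9$.
\end{corollary}
\begin{proof}
Let $S_0$ be a constant above which both theorems apply. For a large constant $a$, put $\lambda=\log^a(1/\epsilon)$ and take
\[
M=\lfloor\epsilon^{-2}/\lambda^2\rfloor,\qquad S=\max\big\{S_0,\ \lfloor\min\{(d\epsilon^2)^{1/5},\ \epsilon^{-1}/\lambda\}\rfloor\big\}.
\]
Then $\ell$, $m$ and $B$ are bounded by fixed powers of $\log(1/\epsilon)$. The dimension in Theorem \ref{thm:generic} is at most $MS^5\log^C(1/\epsilon)$, and the gradient threshold is at least $\epsilon\lambda/\log^C(1/\epsilon)$, where $C$ does not depend on $a$. For large $a$, the first is at most $d$ and the second is at least $16\epsilon$. Pad the parameter with unused coordinates. The theorem covers all $n\le MS/(32\ell^4)$, which exceeds $n(\epsilon,d)$.
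\end{proof}

\begin{corollary}\label{cor:rl}
For every sufficiently small $\epsilon$ and every $d\ge\epsilon^{-2}$, there are a policy family with $d$ parameters and a prior on two-action MDPs, satisfying Assumption \ref{as:reg}, such that the following hold.
\begin{enumerate}
\item[(i)] Every $Q_\pi$ is linear in two known features, and the advantage of every policy is known exactly.
\item[(ii)] Every rule that draws at most $n(\epsilon,d)$ transitions has $\|\nabla J(\hat\theta)\|>\epsilon$ with probability at least $0.9$, although $J$ has a stationary point in the interior of $\Theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the loss and prior of Corollary \ref{cor:opt} and the cylinder $\Theta$ of Theorem \ref{thm:generic}, with the unused coordinates left free. The actions are $0$ and $1$. From $s_0$, either action gives reward zero and leads to a state $Z\sim P$. At $Z$, action $a$ gives reward $a$ and leads to an absorbing state with reward zero. Let $\pi_\theta(1\mid Z)=1/2-f(\theta;Z)/8$, and let $\pi_\theta$ be uniform elsewhere.

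Action probabilities are at least $3/8$ on $\Theta$, so Assumption \ref{as:reg} follows from Assumption \ref{as:loss}. For any policy, $Q_\pi(Z,a)=a$ and $Q_\pi(s_0,a)=V_\pi(s_0)$, which gives (i). Only transitions out of $s_0$ carry information, and each is one independent draw from $P$. Since $J=\gamma(1/2-F/8)$ and $\gamma\ge1/2$, part (ii) follows from Corollary \ref{cor:opt} and Theorem \ref{thm:generic}.
\end{proof}

Under Assumption \ref{as:loss}, the method of \citet{fang} attains $\E\|\nabla F(\hat\theta)\|\le\epsilon$ from $O(\epsilon^{-3})$ samples in any dimension. The minimax sample complexity of stochastic programming is therefore $\tilde\Theta(\epsilon^{-3})$ for every $d\ge\epsilon^{-7}$. For policy search over a convex set, \citet{xu} obtain the same rate when importance weights have bounded variance, as they do in our instances. Their criterion is the projected gradient. This makes no difference here, because near the boundary of $\Theta$ the gradient of $J$ has an inward component of constant size.

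\section{Discussion}\label{sec:disc}
Training the critic on fresh data at each actor step, as in \citet{kumar}, may look like a convenience of the analysis. Theorem \ref{thm:critic} shows that, against a general Lipschitz actor, no critic can do much better. Corollary \ref{cor:rl} shows that redesigning the actor does not remove the cost, and neither does exact knowledge of the advantage. The remaining difficulty is that a policy with many parameters overfits the states that were sampled.

Several questions remain. The bound \eqref{eq:main} is tight up to logarithms for $d\ge\epsilon^{-7}$, but we do not claim that the exponent $1/5$ is optimal below that point. We have not tracked the dependence on the discount factor or on general smoothness constants. Corollary \ref{cor:opt} is unconstrained, whereas Corollary \ref{cor:rl} uses a convex parameter set so that action probabilities stay in $[0,1]$. Finally, although the number of parameters is polynomial, our states have exponentially long descriptions and our policies are highly nonlinear. Reuse may still be effective for structured families such as log-linear policies.

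\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Arora et al.(2023)]{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem[Baraniuk and Wakin(2009)]{baraniuk} R. Baraniuk and M. Wakin. Random projections of smooth manifolds. \emph{Foundations of Computational Mathematics}, 2009.
\bibitem[Bun et al.(2014)]{bun} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Chen et al.(2026)]{chen} Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
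\bibitem[Diaconis and Ylvisaker(1979)]{diaconis} P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. \emph{Annals of Statistics}, 1979.
\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Elder(2016)]{elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem[Fang et al.(2018)]{fang} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Feldman et al.(2017)]{feldman} V. Feldman, C. Guzm\'an and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
\bibitem[Foster et al.(2019)]{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
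\bibitem[Hardt and Ullman(2014)]{hardt} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[Konda and Tsitsiklis(2000)]{konda} V. Konda and J. Tsitsiklis. Actor-critic algorithms. \emph{Advances in Neural Information Processing Systems}, 2000.
\bibitem[Kumar et al.(2019)]{kumar} H. Kumar, A. Koppel and A. Ribeiro. On the sample complexity of actor-critic method for reinforcement learning with function approximation. arXiv:1910.08412, 2019.
\bibitem[Mei et al.(2018)]{mei} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.
\bibitem[Nissim et al.(2023)]{nissim} K. Nissim, U. Stemmer and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. \emph{NeurIPS}, 2023.
\bibitem[Paczolay et al.(2026)]{paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
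\bibitem[Schulman(1996)]{schulman} L. Schulman. Coding for interactive communication. \emph{IEEE Transactions on Information Theory}, 1996.
\bibitem[Steinke and Ullman(2015)]{steinke} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[Vavasis(1993)]{vavasis} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 1993.
\bibitem[Xu et al.(2020)]{xu} P. Xu, F. Gao and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. \emph{ICLR}, 2020.
\end{thebibliography}

\section{Appendix}

\subsection{A Smooth Code}
\begin{lemma}\label{lem:code}
For $N\ge1$ and $U\ge2$ there is a smooth map $\Psi:\R^N\to\R^{N'}$, with $N'\le CN\log U$, such that on the ball of radius $U$,
\[
\|\nabla^i\Psi\|\le C\quad(i=0,1,2,3),\qquad\|\Psi(b)-\Psi(b')\|\ge c\min\{1,\|b-b'\|\}.
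\]
Derivatives are measured in operator norm.
\end{lemma}
\begin{proof}
Let $N'$ be a large multiple of $N\log U$. Let the coordinates of $\Psi$ be independent centered Gaussian fields with covariance $e^{-\|b-b'\|^2/2}/N'$.

Fix a unit ball in $\R^N$. Consider the process $\langle v,\nabla^i\Psi(b)[u_1,\dots,u_i]\rangle$, where $b$ ranges over that ball and $v,u_1,\dots,u_i$ have norm at most $1$. Directional derivatives of the Gaussian kernel are bounded independently of $N$. So the increments of the process have standard deviation at most $C/\sqrt{N'}$ times the Euclidean distance between their indices. By the Sudakov--Fernique inequality, the expected supremum is at most $C(\sqrt N+\sqrt{N'})/\sqrt{N'}\le C$. By Gaussian concentration, the supremum exceeds its mean by $1$ with probability at most $e^{-cN'}$. A union bound over $(3U)^N$ unit balls proves the upper bounds.

For fixed $b\ne b'$ and a fixed unit vector $u$, the variables $\|\nabla\Psi(b)u\|^2$ and $\|\Psi(b)-\Psi(b')\|^2$ are multiples of $\chi^2_{N'}$ variables. Their means are $1$ and $2(1-e^{-\|b-b'\|^2/2})$. Each is at least a quarter of its mean, except with probability $e^{-cN'}$. Take a union bound over nets of small constant mesh, and pass to all points using the upper bounds. The first estimate and Taylor's theorem give the lower bound when $\|b-b'\|$ is below a small constant. The second gives it for all other pairs.
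\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}
Put $N=MTD$, $\alpha=\min\{M^{-1/2},1/(B^2T)\}$ and $\delta=\alpha/B$. The constants $c,C$ below do not depend on $C_0$, which is chosen last. Fix a smooth nondecreasing $\beta:\R\to[0,1]$ with $\beta'\le2$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.9,\infty)$. Since $\beta\ge0$ and $\beta''$ is bounded, $(\beta')^2\le C\beta$.

\vspace{2mm}\noindent{\bf Step 1: independent copies.} Draw $P_1,\dots,P_M$ independently from the prior of the scheme. A sample is $Z=(i,z,z')$, where $i$ is uniform on $\{1,\dots,M\}$ and $z,z'$ are independent draws from $P_i$. Write $w\in\R^N$ in blocks $w_r^i\in\R^D$. Let $w_r$ collect the blocks of round $r$, and let $w^i$ collect those of copy $i$. Define
\[
\Err(w)=\frac1M\sum_i\Err_{P_i}(\sqrt M\,w^i).
\]
Suppose that $w$ is computed from $n\le Mn_0/8$ samples. At least three quarters of the copies then receive at most $n_0$ draws. Given the indices and the data of the other copies, each such copy has error at least $\kappa$ with probability at least $0.99$. By Markov's inequality,
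\begin{equation}\label{eq:copies}
\Pr(\Err(w)\ge\kappa/2)\ge0.96 .
\end{equation}
We construct an objective whose approximate stationary points decode to some $w$ with $\Err(w)<\kappa/2$.

\vspace{2mm}\noindent{\bf Step 2: the trench.} For an integer $j\ge0$, let $A_j$ multiply each $w_r$ by $2^{\max\{j-rm,0\}}$. Take $\Psi$ from Lemma \ref{lem:code} with $U=2^{Tm+1}(T+2)$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and compactly supported in $(-1,1)$. For a clock value $t\in[0,Tm]$ define
\[
\iota_t(w)=\Big(w,\ \sum_{j\ge1\text{ odd}}\psi(t-j)\Psi(A_jw),\ \sum_{j\ge2\text{ even}}\psi(t-j)\Psi(A_jw)\Big)\in\R^{N+2N'} .
\]
The parameter is $\theta=(t,x)$ with $x\in\R^{N+2N'}$, so $d\le CNTm=CMDT^2m$.

For $t\in[j,j+1]$ we use the coordinates $b=A_jw$. The matrix $A_{j+1}A_j^{-1}$ is diagonal with entries $1$ and $2$. Hence, on $\|w\|\le T+2$, the derivatives of $\iota$ in $(t,b)$ of orders one to three are bounded by $C$, and
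\[
\|\iota_t(w)-\iota_t(w')\|\ge c\min\{1,\|b-b'\|\}.
\]
For $j=0$ this last bound comes from the first component of $\iota$, and otherwise from Lemma \ref{lem:code}.

Let $\varrho\le1/10$ be a small absolute constant. Suppose that $\|x\|\le T$ and that $x$ is at distance less than $\varrho$ from the image of $\iota_t$. All nearest points then lie within $C\varrho$ of one another in the coordinates $b$. On a ball of that radius, the Hessian $\mathsf H$ of $b\mapsto\frac12\|x-\iota_t\|^2$ equals $\nabla_b\iota^\top\nabla_b\iota+O(\varrho)\succeq cI$. So the nearest point $w(t,x)$ is unique. By the implicit function theorem, $b(t,x)$ has first and second derivatives bounded by $C$.

The normal distance $\|x-\iota_t(w(t,x))\|$ can be held fixed while $t$ and $w$ move:
\begin{quote}
$(*)$ For any $(\dot t,\dot b)$ there is a direction $(\dot t,\dot x)$ of norm at most $C\|(\dot t,\dot b)\|$ along which $b(t,x)$ has derivative $\dot b$ and the squared normal distance has derivative zero.
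\end{quote}
Indeed, take $\dot x=\partial_t\iota\,\dot t+\nabla_b\iota\,\xi$. The squared normal distance has derivative $2\langle x-\iota,\dot x-\partial_t\iota\,\dot t\rangle=0$. The derivative of $b$ is $\mathsf H^{-1}\nabla_b\iota^\top\nabla_b\iota\,\xi+O(|\dot t|)$, and we can solve for $\xi$.

\vspace{2mm}\noindent{\bf Step 3: the accumulated error.} By \eqref{eq:gain}, $q_r$ is $1$-Lipschitz in the variables $(L^{r-r'}w_{r'})_{r'<r}$. Convolve it in these variables with a Gaussian of standard deviation $\kappa/(10\sqrt{TD})$ per coordinate. The result $\bar q_r$ lies in the unit ball and is within $\kappa/10$ of $q_r$. Its first derivative is at most $1$ and its second is at most $C\sqrt{TD}/\kappa$.

Given $Z=(i,z,z')$, let $X_r\in(\R^D)^M$ equal $\sqrt M\,\bar q_r(\sqrt Mw^i;z)$ in block $i$ and zero elsewhere. Let $u_r=\langle\bar q_r(\sqrt Mw^i;z),\bar q_r(\sqrt Mw^i;z')\rangle$. Then $\E u_r=\|\E X_r\|^2$, and
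\begin{equation}\label{eq:moll}
\Err(w)\le2\bar\Err(w)+\kappa^2/50,\qquad\text{where}\quad\bar\Err(w)=\frac1T\sum_r\|w_r-\E X_r\|^2 .
\end{equation}
Let $\varphi:\R\to[-1/4,1/4]$ be nondecreasing, $1$-Lipschitz and equal to the identity on $[-1/8,1/8]$, with a bounded continuous second derivative. With $\beta_r=\beta(t-rm+1)$, define
\[
Y=\alpha\sum_r\beta_r\big(u_r-2\langle w_r,X_r\rangle\big),\qquad\phi(t,w;Z)=\alpha\sum_r\beta_r\|w_r\|^2+\varphi(Y),\qquad\Phi=\E\phi .
\]
We use these only where $\|w_r\|\le3$ for all $r$. There $|\phi|\le1/2$. Also $\E\langle w_r,X_r\rangle^2\le\|w_r\|^2$, so
\begin{equation}\label{eq:Y}
\E Y^2\le49(\alpha T)^2 .
\end{equation}

The first and second derivatives of $\phi$ in $(t,b)$ are bounded by $C$. To see this, let $t\in[j,j+1]$. Only rounds with $j\ge rm-1$ contribute, and for these $A_j$ stretches each earlier $w_{r'}$ by at least $2^{(r-r')m-1}$. By the choice of $m$, the first two derivatives of $X_r$ and $u_r$ in $b$ are at most $1/T$. The explicit factors $w_r$ in $Y$ contribute at most $C\alpha\sqrt M\sum_r2^{-\max\{j-rm,0\}}\le C$, where the sum runs over the contributing rounds. Derivatives in $t$ involve one round and are at most $C\alpha\sqrt M\le C$. The derivatives of the quadratic term are at most $C\alpha T$.

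\vspace{2mm}\noindent{\bf Step 4: the loss.} Let $W(w)=\sum_r\max\{\|w_r\|-2,0\}^2$, which is convex and has a $2$-Lipschitz gradient. Let $\chi_0$ be smooth and nonincreasing, equal to $1$ below $\varrho^2/4$ and to $0$ above $\varrho^2/2$. Put $\Pi=2Tm+1$, so that $\delta\Pi\le3\alpha Tm/B<1$. On $\|x\|\le T$ we define a function $g(t,x;Z)$ in three phases.
\begin{itemize}
\item \emph{Main phase, $0\le t\le Tm$.} With $w=w(t,x)$, let
\[
\chi=\chi_0\big(\|x-\iota_t(w)\|^2+W(w)\big),\qquad g=1-\chi\cdot\big(1-\phi(t,w;Z)\big).
\]
Where $w(t,x)$ is undefined, let $\chi=0$ and $g=1$. If $\chi>0$, then $\|w_r\|\le3$ for all $r$, $\|\nabla W\|\le1$, and $\|x\|\le3\sqrt T+C<T-2$.
\item \emph{Opening phase, $-Tm\le t\le0$.} Write $x=(v,y)$ with $v\in\R^N$, and let $W_0(x)=W(v)+\|y\|^2$. Let
\[
g=1-\chi_0\big(W_0(\lambda(t)x)\big),\qquad\lambda(t)=\exp\Big(-\frac m2\Big[1-\beta\Big(1+\frac t{Tm}\Big)\Big]\Big).
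\]
Then $0\le\lambda'/\lambda\le1/T$ and $|\lambda''|\le C/T$. Near $t=0$ this agrees with the main phase. Near $t=-Tm$ it vanishes, since $e^{-m/2}T\le\varrho/2$.
\item \emph{Closing phase, $Tm\le t\le Tm+1$.} Let $g=(1-\beta(t-Tm))\,g(Tm,x;Z)+\beta(t-Tm)\,\delta\Pi$.
\end{itemize}
The function $g$ is constant in $t$ near each junction. The function $f_0=g-\delta t$ takes the value $\delta Tm$ at both ends of $[-Tm,Tm+1]$, with slope $-\delta$ nearby. Extend it with period $\Pi$, and define for all $x$
\[
f=\big(1-\beta(\|x\|-T+1)\big)f_0+2\beta(\|x\|-T+1)+\int_0^{\|x\|}\beta(a-T+2)\,da .
\]
We have $|f_0|\le2$. By Steps 2 and 3, both $f$ and $\nabla f$ are $C$-Lipschitz. Also $f\ge-2$ everywhere, and $|f|\le4$ on $\Theta$. At the end we divide $f$ by an absolute constant to obtain Assumption \ref{as:loss} and $|f|\le1$ on $\Theta$.

For $\|x\|\ge T-2$ the radial derivative of $f_0$ is nonnegative. It vanishes in the main and closing phases, and in the opening phase $W_0$ is convex and minimal at zero. So the radial derivative of $f$ is at least $1$ whenever $\|x\|\ge T-1$. Together with periodicity, this proves the last two claims of the theorem.

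\vspace{2mm}\noindent{\bf Step 5: stationary points.} Suppose that $\varepsilon=\|\nabla F(t,x)\|\le c_1\alpha/B^2$, for a small absolute constant $c_1$. Then $\|x\|<T-1$. By periodicity we may assume $t\in[-Tm,Tm+1]$.

\emph{The clock is not in the opening phase.} There $\partial_tg=(\lambda'/\lambda)\langle x,\nabla_xg\rangle$, and the last term of $f$ is radially nondecreasing. So $\partial_tF\le-\delta+\|\nabla_xF\|$, which gives $\varepsilon\ge\delta/2$, a contradiction.

\emph{The clock is not in the main phase.} If $\chi=0$, then $\nabla g=0$ and $\partial_tF=-\delta$, a contradiction. Otherwise apply $(*)$ with $\dot t=1$ and $\dot b=0$. The factor $\chi$ has derivative zero, so $|\chi\,\partial_t\Phi-\delta|\le C\varepsilon$. Hence $\chi\,\partial_t\Phi\ge\delta/2$, and $t\in(rm-1,rm)$ for some round $r$.

Put $\tilde X=\E[\varphi'(Y)X_r]$, $\tilde u=\E[\varphi'(Y)u_r]$ and $p=\Pr(|Y|>1/8)$. By Jensen's inequality in each block, $\|\tilde X\|\le1$ and $\|\tilde X-\E X_r\|^2\le p$. Also $|\tilde u-\E u_r|\le p$. So \eqref{eq:Y} gives $|\tilde u-\|\tilde X\|^2|\le3\sqrt p\le C/B^2$. Since
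\[
\partial_t\Phi=\alpha\beta_r'\big(\|w_r-\tilde X\|^2+\tilde u-\|\tilde X\|^2\big),
\]
we obtain
\begin{equation}\label{eq:up}
\chi\alpha\beta_r'\|w_r-\tilde X\|^2\ge\delta/4 .
\end{equation}
Later rounds have not yet been added, so $\nabla_{w_r}\Phi=2\alpha\beta_r(w_r-\tilde X)$. Round $r$ has not yet been stretched, so $b_r=w_r$. Apply $(*)$ with $\dot t=0$ and with $\dot b$ equal to $w_r-\tilde X$ in round $r$ and zero elsewhere. Because $\|\tilde X\|\le1$, the derivative of $W$ in this direction is nonnegative. The change in $\chi$ therefore makes a nonnegative contribution to the derivative of $F$, and
\begin{equation}\label{eq:side}
\chi\alpha\beta_r\|w_r-\tilde X\|^2\le C\varepsilon .
\end{equation}
Square \eqref{eq:up}, and use $(\beta')^2\le C\beta$, $\|w_r-\tilde X\|\le4$ and \eqref{eq:side}. This gives $\delta^2\le C\alpha\varepsilon$, which is a contradiction when $c_1$ is small.

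\emph{In the closing phase the answers are accurate.} Let $G=\E g(Tm,x;Z)$. Then $\partial_tF=-\delta+\beta'(t-Tm)(\delta\Pi-G)$, so $G<\delta\Pi<1$. Thus $w=w(Tm,x)$ is defined, $\chi>0$, and $\Phi(Tm,w)\le G$. Since $|\varphi(Y)-Y|\le8Y^2$, \eqref{eq:Y} gives
\[
\alpha T\,\bar\Err(w)-C(\alpha T)^2\le\Phi(Tm,w)<\delta\Pi\le3\alpha Tm/B .
\]
For large $C_0$ it follows that $\bar\Err(w)\le3m/B+C/B^2\le\kappa/8$. By \eqref{eq:moll}, $\Err(w)<\kappa/2$.

The decoder $x\mapsto w(Tm,x)$ does not depend on the distribution. By \eqref{eq:copies}, a rule with $n\le Mn_0/8$ samples therefore outputs a point with gradient norm at most $c_1\alpha/B^2$ with probability at most $0.04$. Since $\alpha/B^2\ge B^{-4}\min\{M^{-1/2},T^{-1}\}$, the theorem follows. \qed

\end{document}
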